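# Multiplayer Hedge with Flip-Flop Turns & Anchoring: Tight Rates for Alternation

Claude

*Autonomous unpublished manuscript*

## Abstract

In two-player games, the multiplicative weights method (Hedge) approaches equilibrium faster when the players update alternately: after $K$ epochs, the error drops from $K^{-1/2}$ to $K^{-2/3}$. The known proofs rest on an identity that has no counterpart for three players. We determine what happens with any number of players, for every periodic turn order. Call an order *balanced* if every three players appear equally often in their two cyclic arrangements. With the best constant learning rate, the worst-case coarse correlated equilibrium gap is $\Theta(K^{-2/3})$ for balanced orders and $\Theta(K^{-1/2})$ for all others. Hence round robin loses the entire benefit of alternation once a third player joins, whereas the *flip-flop* order $1,\dots,N,N,\dots,1$ retains it in every general-sum game. Both lower bounds hold already in zero-sum polymatrix games. For these games, we show that one *anchoring* step per epoch improves the rate to $O(K^{-3/4})$, which no periodic order attains by itself.

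## 1 Introduction

A standard way to compute an equilibrium of an $N$-player game is to let every player run Hedge [10]. Player $i$ keeps a score vector $y_i$, and updates it with its current vector $u_i(x)$ of expected payoffs:
$$
y_i\leftarrow y_i+\eta\,u_i(x),\qquad x_i=\operatorname{softmax}(y_i). \tag{1}
$$
After $K$ simultaneous updates, the average play is a coarse correlated equilibrium (CCE) up to an error $O(K^{-1/2})$. No choice of $\eta$ improves this exponent [8].

With two players, it helps to change the timing of the updates. Alternation is used in large-scale poker solving [17], and it provably accelerates (1) to the rate $O(K^{-2/3})$, both in zero-sum games [18] and in general-sum games [12]. The reason is that Hedge has small regret on the average of the profiles just before and just after its own updates. When two players alternate, every profile follows an update of one player and precedes an update of the other. Both players therefore have small regret on the *same* distribution, and that distribution is an approximate CCE.

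With three players, these distributions no longer coincide. To our knowledge, no rate better than $K^{-1/2}$ has been established for unmodified Hedge in general games with three or more players, under any turn order. This leaves the following question.

> ***Can taking turns accelerate Hedge in games with more than two players, and if so, under which orders and by how much?***

We answer it using the *second-order matching* principle of Chae, Yun and Kim [7]. For finite-sum minimax problems, they expand a whole epoch in the stepsize and compare the result with a reference method. A reversed second pass repairs the order-dependent terms, and averaging with the start of the epoch supplies damping. We apply this principle with players in place of component functions. What has to be matched here is the distribution of play as seen by the different players.

### 1.1 Our Contributions

Our results are summarized in Table 1.

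- We show that round robin with $N\ge3$ players has gap $\Omega(K^{-1/2})$, however the profiles within an epoch are weighted. The same holds for every unbalanced order (Theorem 4.1).
- We prove that second-order matching is possible exactly for balanced orders (Propositions 5.1 and 5.2). Every balanced order, flip-flop included, has gap $O(N^{1/3}(\log m/K)^{2/3})$ in all games with at most $m$ actions per player (Theorem 5.4).
- We show that no periodic order improves the exponent $2/3$ (Theorem 5.5). In particular, the known rate of two-player alternating Hedge is tight in self-play, even in $2\times2$ zero-sum games.
- We add an anchoring step and obtain the gap $O(\sqrt N(\log m/K)^{3/4})$ in zero-sum polymatrix games (Theorem 5.6). With decaying learning rates, the strategies themselves converge whenever a fully mixed equilibrium exists (Theorem 5.7).

**Table 1.** Worst-case CCE gap of Hedge after $K$ epochs. The lower bounds proved here use only zero-sum polymatrix games.

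| Updates | Games | Upper bound | Lower bound |
|---|---|---|---|
| Simultaneous | general-sum | $O(K^{-1/2})$ [10] | $\Omega(K^{-1/2})$ [8] |
| Alternating, $N=2$ | general-sum | $O(K^{-2/3})$ [12] | $\Omega(K^{-2/3})$ (Thm. 5.5) |
| Unbalanced, e.g. round robin with $N\ge3$ | general-sum | $O(K^{-1/2})$ (Thm. 5.4) | $\Omega(K^{-1/2})$ (Thm. 4.1) |
| Balanced, e.g. flip-flop | general-sum | $O(K^{-2/3})$ (Thm. 5.4) | $\Omega(K^{-2/3})$ (Thm. 5.5) |
| Flip-flop with anchoring | zero-sum polymatrix | $O(K^{-3/4})$ (Thm. 5.6) | – |

## 2 Related Works

**Alternation in Games.** Bailey, Gidel and Piliouras [3] proved bounded regret for alternating gradient steps in unconstrained bilinear games. Bailey [2] treated unconstrained network games through a reduction to two players. Wibisono, Tao and Piliouras [18] obtained the exponent $2/3$ for constrained two-player zero-sum games. Katona, Wang and Wibisono [13] improved the bound on the *sum* of the two regrets by backward error analysis. This is consistent with Theorem 5.5, which concerns the larger of the two.

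Cevher et al. [6] and Hait et al. [12] studied alternating regret against an adversary. The latter work is the closest to ours. It gives the $K^{-2/3}$ rate in two-player general-sum games, and a matching lower bound for Hedge on adversarial losses. Our Lemma B.2 is a variance-sensitive form of the estimate used in [12, 18].

**Optimism.** Faster rates are available if the learning rule is replaced. Optimistic Hedge has polylogarithmic regret in general-sum games [9], and optimistic methods have bounded regret in zero-sum polymatrix games [1]. We do not improve on such rates, and our lower bounds do not apply to redesigned learners. Our subject is how much the timing of (1) can achieve. From [1] we borrow the idea of bounding the movement of the players through a nonnegative sum of regrets.

**Reversal and Anchoring.** Cancelling an ordering error by reversal goes back to Strang splitting [16]. Rajput, Lee and Papailiopoulos [15] introduced flip-flop sampling for stochastic gradient descent, and related reversal schemes are studied in [14]. Chae, Yun and Kim [7] combined it with Krasnosel'skiĭ–Mann averaging (see [4]), and our anchored method follows their design. These works concern differential equations and finite sums, and they do not address regret in games.

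## 3 Notations and Problem Settings

There are $N\ge2$ players, each with at most $m\ge2$ actions. The payoff $U_i$ takes values in $[-1,1]$ and is extended multilinearly to mixed profiles $x=(x_1,\dots,x_N)$. The vector $u_i(x)$ has entries $U_i(a,x_{-i})$, so it does not depend on $x_i$. We always have $x_i=\operatorname{softmax}(y_i)$, and we regard functions of $x$ as functions of $y$. Define
$$
\rho_{i,a}(y)=U_i(a,x_{-i})-U_i(x),\qquad \psi_{i,a}(y)=\log x_i(a).
$$

A *turn order* is a word $w=(w_1,\dots,w_M)$ in which player $i$ occurs $n_i\ge1$ times. All scores start at zero. In each *epoch*, for $t=1,\dots,M$, player $i=w_t$ performs
$$
y_i\leftarrow y_i+\frac{\eta}{n_i}\,u_i(x) \tag{2}
$$
at the current profile. Let $y^{k,t}$ denote the scores after $t$ turns of epoch $k$. Unless anchoring is used, $y^{k+1,0}=y^{k,M}$. We drop $k$ when considering a single epoch.

Given a probability vector $\omega=(\omega_0,\dots,\omega_M)$, set
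$$
\mathrm{Reg}_i=\max_a\sum_{k=0}^{K-1}\sum_{t=0}^M\omega_t\,\rho_{i,a}(y^{k,t}),\qquad \mathrm{Gap}=\frac1K\max_i\mathrm{Reg}_i .
$$
This is the CCE gap of the corresponding mixture of product distributions. The *uniform weights* are $\omega_0=0$ and $\omega_1=\dots=\omega_M=1/M$. For these, $M\cdot\mathrm{Reg}_i$ is the usual external regret when the game is played once after every turn.

For $i\ne j$, let $p_{ij}$ be the probability that a uniformly random turn of $i$ precedes an independent, uniformly random turn of $j$ in $w$. Put $p_{ii}=1/2$, so that $p_{ij}+p_{ji}=1$ for all $i,j$.

**Definition 3.1 (Balanced Order).** The order $w$ is *balanced* if
$$
p_{ij}+p_{jl}+p_{li}=\tfrac32\qquad\text{for all } i,j,l. \tag{3}
$$

The identity is automatic when two indices coincide, so every two-player order is balanced. For distinct players, draw one turn of each. Two of the three events in (3) occur if these turns are in the cyclic order $(i,j,l)$, and one occurs otherwise. Thus (3) says that the two cyclic orders are equally likely.

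Our results on anchoring require the following structure; see [5] for background.

**Assumption 3.2 (Zero-Sum Polymatrix Game).** The payoffs are $U_i(x)=\sum_{j\ne i}x_i^\top A_{ij}x_j$, with $A_{ji}=-A_{ij}^\top$.

## 4 Round Robin Is Not Enough

The obvious extension of alternation is the round robin order $(1,\dots,N)$. For $N\ge3$ it has $p_{12}+p_{23}+p_{31}=2$, so it is unbalanced. It turns out that such an order has the same worst-case exponent as simultaneous play.

**Theorem 4.1.** *Fix an unbalanced order and any weights $\omega$. There are $c>0$ and $K_0$ with the following property. For every $K\ge K_0$ and $\eta\in(0,1]$, some game with two actions per player satisfies Assumption 3.2 and has $\mathrm{Gap}\ge cK^{-1/2}$.*

The proof is in Appendix D. Since $\omega$ is arbitrary, the defect cannot be repaired by reweighting the profiles of an epoch or by discarding some of them.

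## 5 Hedge with Flip-Flop Turns and Anchoring

### 5.1 Design Principle: Matching the Players to Second Order

Our reference is the replicator dynamics $\dot y_i=u_i(x)$. Along it, $\frac{d}{dt}\psi_{i,a}=\rho_{i,a}$, so the regret telescopes and never exceeds $\log m$. We want one epoch to reproduce the integrated identity up to $O(\eta^3)$ and telescoping terms, for all players at once.

Each player achieves this under its *own weights* $\omega^i$. These are obtained by placing mass $1/(2n_i)$ on both $t-1$ and $t$, for every turn $t$ of player $i$. To compare different weights, define the clock of player $j$ and its mean by
$$
\tau_j(t)=\frac{|\{t'\le t:w_{t'}=j\}|}{n_j},\qquad c_j(\omega)=\sum_t\omega_t\tau_j(t).
$$
Note that $c_j(\omega^i)=p_{ji}$, also when $j=i$. With $L_jf=\langle\nabla_{y_j}f,u_j\rangle$, a Taylor expansion gives
$$
f(y^t)=f(y^0)+\eta\sum_j\tau_j(t)\,L_jf(y^0)+O(\eta^2). \tag{4}
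$$
To this accuracy, the weights matter only through the mean clocks. Moreover, shifting all mean clocks by $\gamma$ adds $\gamma(f(y^M)-f(y^0))$, which telescopes over epochs. We therefore call $\omega$ *matched* if $c_j(\omega)-c_j(\omega^i)$ is independent of $j$ for each $i$. Equivalently,
$$
c_j(\omega)-c_i(\omega)=p_{ji}-\tfrac12\qquad\text{for all }i,j. \tag{5}
$$

#### 5.1.1 Which Orders Can Be Matched

**Proposition 5.1.** *Matched weights exist if and only if the order is balanced. In that case, both the uniform weights and the trapezoidal weights $\bar\omega=\sum_i(n_i/M)\,\omega^i$ are matched.*

The flip-flop order $(1,\dots,N,N,\dots,1)$ has $p_{ij}=1/2$ for all $i,j$, so it is balanced. We write Hedge-FF for (2) with this order.

The remaining error is controlled by the quantity
$$
s=\Big(\sum_j\operatorname{Var}_{x_j^0}\big(u_j(x^0)\big)\Big)^{1/2}\le\sqrt N ,
$$
where $\operatorname{Var}_{x_j}(v)$ is the variance of $v(a)$ for $a\sim x_j$.

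**Proposition 5.2.** *Let $\eta\le1/(8\sqrt N)$, let $\omega$ be matched, and put $\gamma_i=c_i(\omega)-\frac12$. For $\rho=\rho_{i,a}$ and $\psi=\psi_{i,a}$, every epoch satisfies*
$$
\sum_t\omega_t\rho(y^t)\le\frac{\psi(y^M)-\psi(y^0)}\eta+\gamma_i\big(\rho(y^M)-\rho(y^0)\big)+26\sqrt N\eta^2s .
$$

#### 5.1.2 Adding the Anchor

Nothing in Proposition 5.2 forces $s$ to decrease, and the players may keep cycling. Following [7], we end each flip-flop epoch by letting all players simultaneously set
$$
y^{k+1,0}=\tfrac12\big(y^{k,0}+y^{k,M}\big). \tag{6}
$$
We call this method Hedge-FFA. The step (6) requires no payoff information. Since $\psi_{i,a}$ is concave, it contributes a negative term to every player's regret.

**Proposition 5.3.** *Consider a flip-flop epoch with $\eta\le1/(8\sqrt N)$, and let $y^+=(y^0+y^M)/2$. There are numbers $J_i\ge0$ with $\sum_iJ_i\ge\eta^2s^2/32$ such that, for $\rho=\rho_{i,a}$ and $\psi=\psi_{i,a}$,*
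$$
\sum_t\omega_t\rho(y^t)\le\frac2\eta\big(\psi(y^+)-\psi(y^0)-J_i\big)+2\gamma\big(\rho(y^+)-\rho(y^0)\big)+26\sqrt N\eta^2s .
$$
*Here $\gamma=1/(4N)$ for the uniform weights, and $\gamma=0$ for the trapezoidal weights.*

The three propositions are proved in Appendix B.

### 5.2 Convergence Analysis

Matching recovers the two-player exponent for any number of players, with no assumption on the game.

**Theorem 5.4.** *Let $\eta\le1/(8\sqrt N)$. For every game, every balanced order and the uniform weights,*
$$
\mathrm{Gap}\le\frac{\log m}{\eta K}+26N\eta^2+\frac2K .
$$
*In particular, if $K\ge512\sqrt N\log m$, then $\eta=(\log m/(NK))^{1/3}$ gives*
$$
\mathrm{Gap}\le27N^{1/3}\Big(\frac{\log m}{K}\Big)^{2/3}+\frac2K .
$$
*For an arbitrary order and arbitrary weights, $\mathrm{Gap}\le\frac{\log m}{\eta K}+8\sqrt N\eta$.*

One might hope that a longer word cancels the next term of the expansion as well. This is impossible, because one combination of the coefficients of that term is a strictly positive variance.

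**Theorem 5.5.** *Fix any order and any weights $\omega$. There are $c>0$ and $K_0$ with the following property. For every $K\ge K_0$ and $\eta\in(0,1]$, some game with two actions per player satisfies Assumption 3.2 and has $\mathrm{Gap}\ge cK^{-2/3}$.*

Theorems 4.1, 5.4 and 5.5 together answer our question. For fixed $N$, $m$ and $w$, and the uniform weights,
$$
\inf_{0<\eta\le1}\ \sup_{\text{games}}\ \mathrm{Gap}=
\begin{cases}\Theta(K^{-2/3})&\text{if $w$ is balanced,}\\[2pt] \Theta(K^{-1/2})&\text{otherwise.}\end{cases}
$$

Anchoring improves the exponent on a class that contains all the games used in these lower bounds.

**Theorem 5.6.** *Suppose that Assumption 3.2 holds and $K\ge\log m$. With $\eta=\frac18(\log m/(N^2K))^{1/4}$ and the uniform weights, Hedge-FFA satisfies*
$$
\mathrm{Gap}\le70\sqrt N\Big(\frac{\log m}K\Big)^{3/4}.
$$

**Theorem 5.7.** *Suppose that Assumption 3.2 holds and that the game has a fully mixed Nash equilibrium. Run Hedge-FFA with learning rate $\eta_k\le1/(8\sqrt N)$ in epoch $k$, where $\sum_k\eta_k^2=\infty$ and $\sum_k\eta_k^4<\infty$. Then $x^{k,0}$ converges to a Nash equilibrium.*

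See Appendix C for the upper bounds and Appendix D for the lower bounds.

## 6 Conclusion

Alternation accelerates Hedge for any number of players, provided that the order has no cyclic bias on any triple. Flip-flop meets this condition and attains the best exponent among periodic orders. Anchoring improves that exponent in zero-sum polymatrix games.

Our classification concerns a fixed periodic order and a constant learning rate $\eta\le1$. It does not cover orders that adapt to the play. We also do not know whether the exponent $3/4$ is tight for Hedge-FFA.

## A A Useful Lemma

Fix an epoch. For $v=(v_1,\dots,v_N)$, define the seminorm $|v|$ by $|v|^2=\sum_j\operatorname{Var}_{x_j^0}(v_j)$. Let $\mathcal B$ be the convex set of scores $y$ with $\|y_j-y_j^0\|_\infty\le1/4$ for all $j$. If $\eta\le1/4$, the whole epoch stays in $\mathcal B$.

Call $f$ an *observable* if $f(y)=\mathbb E\,F(a_1,\dots,a_N)$, where $|F|\le1$ and the actions $a_j\sim x_j$ are independent. The entries of $u_j$ and the functions $\rho_{i,a}/2$ are observables.

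**Lemma A.1.** *For $y\in\mathcal B$,*
$$
\tfrac12\operatorname{Var}_{x_j^0}(v_j)\le\operatorname{Var}_{x_j}(v_j)\le2\operatorname{Var}_{x_j^0}(v_j).
$$
*Moreover, every observable satisfies*
$$
|Df(y^0)[v]|\le|v|,\qquad|Df(y)[v]|\le\sqrt2\,|v|,\qquad|D^2f(y)[v,v]|\le4|v|^2 .
$$

*Proof.* The ratios $x_j(a)/x_j^0(a)$ lie in $[e^{-1/2},e^{1/2}]\subset[\frac12,2]$. The first claim follows from $\operatorname{Var}(v)=\min_c\mathbb E(v-c)^2$.

Put $V=\sum_jv_j(a_j)$. Moving the scores in direction $v$ tilts the product distribution exponentially by $V$. Hence
$$
Df[v]=\operatorname{Cov}(F,V),\qquad D^2f[v,v]=\mathbb E\big[(F-\mathbb EF)(V-\mathbb EV)^2\big].
$$
Now use $\operatorname{Var}F\le1$, $|F-\mathbb EF|\le2$ and $\operatorname{Var}V=\sum_j\operatorname{Var}_{x_j}(v_j)$. ∎

## B Within-Epoch Error Analysis

### B.1 Proof of Proposition 5.1

Summing (5) around a triple gives (3). Conversely, assume (3). Then
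$$
p_{jl}-p_{il}=p_{jl}+p_{li}-1=p_{ji}-\tfrac12\qquad\text{for all }l.
$$
Since $c_j(\bar\omega)=\sum_l(n_l/M)\,p_{jl}$, the weights $\bar\omega$ satisfy (5). The uniform weights arise from $\bar\omega$ by moving mass $1/(2M)$ from $t=0$ to $t=M$. This adds $1/(2M)$ to every $c_j$, and so preserves (5). ∎

### B.2 Auxiliary Lemmata

In the rest of this appendix, $\eta\le1/(8\sqrt N)$. Define
$$
\delta=\max_t|y^t-y^0|,\qquad R_j^t=y_j^t-y_j^0-\eta\,\tau_j(t)\,u_j(x^0).
$$

**Lemma B.1.** *We have $\delta\le\frac54\eta s$ and $|R^t|\le\frac14\eta s$. For every observable, the remainder in (4) is at most $5\sqrt N\eta^2s$ in absolute value. The same remainder bound holds at $y^+=(y^0+y^M)/2$, with all clocks set to $\frac12$.*

*Proof.* By Lemma A.1, each entry of $u_j$ stays within $\sqrt2\,\delta$ of its initial value. Thus $\|R_j^t\|_\infty\le\sqrt2\,\eta\delta$, and
$$
|R^t|\le\sqrt{2N}\,\eta\delta\le\delta/5 .
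$$
It follows that $\delta\le\eta s+\delta/5$, which gives the first two claims. By Taylor's theorem and Lemma A.1, the remainder in (4) is at most
$$
|R^t|+2\delta^2\le\tfrac{5\sqrt2}4\sqrt N\eta^2s+\tfrac{25}8\eta^2s^2\le5\sqrt N\eta^2s ,
$$
where we used $s\le\sqrt N$. At $y^+$, both the displacement and the residual are half of those at $y^M$. ∎

**Lemma B.2.** *For $\rho=\rho_{i,a}$ and $\psi=\psi_{i,a}$,*
$$
\Big|\sum_t\omega_t^i\,\rho(y^t)-\frac{\psi(y^M)-\psi(y^0)}\eta\Big|\le\frac{\eta^2s}2 .
$$

*Proof.* Consider a turn $t$ of player $i$, and put $\lambda=\eta/n_i$ and $u=u_i(x^{t-1})$. Let $\chi(z)$ be the value of $\psi$ after $zu$ is added to $y_i^{t-1}$. Since $u_i$ does not depend on $x_i$, we have $\chi'(0)=\rho(y^{t-1})$ and $\chi'(\lambda)=\rho(y^t)$.

For $z\in[0,\lambda]$, the number $-\chi'''(z)$ is the third central moment of $u$ under the current strategy. Its absolute value is at most twice the variance, hence at most $4\operatorname{Var}_{x_i^0}(u)$ by Lemma A.1. The standard deviation of $u$ under $x_i^0$ is at most $1$. It is also at most $s+\sqrt2\,\delta\le\frac32s$. Therefore $|\chi'''|\le6s$, and the trapezoidal rule gives
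$$
\Big|\psi(y^t)-\psi(y^{t-1})-\frac\lambda2\big(\rho(y^{t-1})+\rho(y^t)\big)\Big|\le\frac{\lambda^3s}2 .
$$
The other players' turns leave $\psi$ unchanged. Sum over the turns of $i$ and divide by $\eta$. ∎

### B.3 Proof of Proposition 5.2

Matching means that $c_j(\omega)-c_j(\omega^i)=\gamma_i$ for all $j$. Also, $|\gamma_i|\le\frac12$. Insert (4) into
$$
\sum_t(\omega_t-\omega_t^i)\,\rho(y^t)-\gamma_i\big(\rho(y^M)-\rho(y^0)\big). \tag{7}
$$
The constant and linear terms cancel. As $\rho/2$ is an observable, each remainder is at most $10\sqrt N\eta^2s$. The total absolute weight of the remainders is at most $5/2$. So (7) is at most $25\sqrt N\eta^2s$, and Lemma B.2 completes the proof. ∎

### B.4 Proof of Proposition 5.3

For flip-flop we have $M=2N$ and $c_j(\bar\omega)=\frac12$, so $\gamma_i$ has the stated value $\gamma$. Replace the last term of (7) by $2\gamma(\rho(y^+)-\rho(y^0))$. The linear terms still cancel. Since $2\gamma\le\frac12$, the same remainder bound holds.

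Let $\phi(y_i)=\log\sum_ae^{y_i(a)}$, and define
$$
J_i=\tfrac12\phi(y_i^0)+\tfrac12\phi(y_i^M)-\phi(y_i^+).
$$
Because $\psi(y)=y_i(a)-\phi(y_i)$, we have
$$
\psi(y^M)-\psi(y^0)=2\big(\psi(y^+)-\psi(y^0)-J_i\big).
$$
Together with Lemma B.2, this gives the claimed inequality.

It remains to bound $J_i$ from below. Put $\Delta=y^M-y^0$. The second derivative of $\phi$ in direction $\Delta_i$ is the variance of $\Delta_i$. By Lemma A.1, it is at least $\frac12\operatorname{Var}_{x_i^0}(\Delta_i)$ along the segment. Hence $J_i\ge\frac1{16}\operatorname{Var}_{x_i^0}(\Delta_i)$. Finally, $|\Delta|\ge\eta s-|R^M|\ge\frac34\eta s$, so $\sum_iJ_i\ge\frac9{256}\eta^2s^2\ge\frac1{32}\eta^2s^2$. ∎

## C Proofs of the Upper Bounds

We write $s_k$ and $J_{i,k}$ for the quantities of epoch $k$. Note that $\psi_{i,a}\le0$, $\psi_{i,a}(0)\ge-\log m$ and $|\rho_{i,a}|\le2$.

### C.1 Proof of Theorem 5.4

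Sum Proposition 5.2 over the epochs and use $s_k\le\sqrt N$. This gives
$$
\mathrm{Reg}_i\le\frac{\log m}\eta+2+26N\eta^2K ,
$$
which is the first claim. The second follows by substitution.

For arbitrary orders and weights, Lemmas A.1 and B.1 give
$$
\Big|\sum_t(\omega_t-\omega_t^i)\,\rho(y^t)\Big|\le4\sqrt2\,\delta\le5\sqrt2\,\sqrt N\eta .
$$
Adding the error of Lemma B.2 leaves at most $8\sqrt N\eta$ per epoch. ∎

### C.2 Proof of Theorem 5.6

Let $\bar x_j$ be the weighted average of the strategies of player $j$. Under Assumption 3.2, $u_i$ is linear in $x$ and $\sum_iU_i=0$. Hence
$$
\sum_i\mathrm{Reg}_i=K\sum_i\max_aU_i(a,\bar x_{-i})\ge K\sum_iU_i(\bar x)=0 . \tag{8}
$$

Put $S^2=\sum_ks_k^2$, $b=3\log m/\eta$ and $X=26\sqrt{NK}\,\eta^2S$. Sum Proposition 5.3 over the epochs. The boundary term in $\rho$ is at most $1\le\log m/\eta$. By the Cauchy–Schwarz inequality,
$$
\mathrm{Reg}_i\le b-\frac2\eta\sum_kJ_{i,k}+X. \tag{9}
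$$
Summing (9) over $i$ and using (8), we get $\eta S^2/16\le Nb+NX$. Young's inequality then yields
$$
NX\le\frac{\eta S^2}{32}+5408N^3\eta^3K\le\frac{Nb+NX}2+5408N^3\eta^3K .
$$
Thus $X\le b+10816N^2\eta^3K$. Substituting into (9),
$$
\mathrm{Reg}_i\le\frac{6\log m}\eta+10816N^2\eta^3K .
$$
The stated $\eta$ is at most $1/(8\sqrt N)$ when $K\ge\log m$. The theorem follows because $48+10816/512<70$. ∎

### C.3 Proof of Theorem 5.7

Let $x^*$ be any Nash equilibrium. For every profile $x$, Assumption 3.2 gives
$$
\sum_{i,a}x_i^*(a)\,\rho_{i,a}=\sum_iU_i(x_i^*,x_{-i})=-\sum_iU_i(x_i,x_{-i}^*)\ge-\sum_iU_i(x^*)=0 .
$$
Apply Proposition 5.3 with the trapezoidal weights, multiply by $x_i^*(a)$, and sum over $i$ and $a$. With $\mathcal D_k=\sum_i\mathrm{KL}(x_i^*\,\|\,x_i^{k,0})$, we obtain
$$
\mathcal D_{k+1}\le\mathcal D_k-\frac{\eta_k^2s_k^2}{32}+13N^{3/2}\eta_k^3s_k\le\mathcal D_k-\frac{\eta_k^2s_k^2}{64}+2704N^3\eta_k^4 .
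$$
So $\mathcal D_k$ converges for every equilibrium $x^*$, and $\sum_k\eta_k^2s_k^2<\infty$.

Taking $x^*$ fully mixed shows that the iterates stay in a compact set of fully mixed profiles. Since $\sum_k\eta_k^2=\infty$, some subsequence has $s_k\to0$ and converges to a fully mixed profile $x^\infty$. At $x^\infty$ every player is indifferent among its actions, so $x^\infty$ is an equilibrium. For $x^*=x^\infty$, the convergent sequence $\mathcal D_k$ tends to zero along this subsequence. Hence it tends to zero. ∎

## D Proofs of the Lower Bounds

Fix $w$ and $\omega$. Constants in this appendix may depend on them. If $\omega$ is not matched, set $r=1$ and relabel the players so that (5) fails for the pair $\{1,2\}$. Otherwise set $r=2$. We prove the lower bound $cK^{-r/(r+1)}$. By Proposition 5.1, this implies both Theorem 4.1 and Theorem 5.5.

### D.1 The Test Game

Every player has the actions $\pm1$. For $0<\theta\le4/9$, let
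$$
U_1=\theta\,(a_1-\tfrac12)(a_2-\tfrac12)=-U_2,\qquad U_i=0\quad(i\ge3). \tag{10}
$$
This game satisfies Assumption 3.2, and its payoffs lie in $[-1,1]$.

Put $q_i=(y_i(1)-y_i(-1))/2$, so that the mean action of player $i$ is $\tanh q_i$. Define
$$
\varepsilon=\eta\theta,\qquad h(\xi)=\log\cosh\xi-\xi/2,\qquad P=h'(q_1),\qquad Q=h'(q_2).
$$
A turn of player 1 adds $\varepsilon Q/n_1$ to $q_1$, and a turn of player 2 subtracts $\varepsilon P/n_2$ from $q_2$. These are exact flows of the vector fields
$$
X_1=Q\,\partial_1,\qquad X_2=-P\,\partial_2 .
$$
Their sum $X=X_1+X_2$ is the Hamiltonian field of $H=h(q_1)+h(q_2)$.

Write $[f]_\omega=\frac1K\sum_{k,t}\omega_tf(q^{k,t})$. Choosing the better deviation for each player gives
$$
\frac{\mathrm{Reg}_1}{\theta K}\ge\tfrac12\big|[Q]_\omega\big|-[PQ]_\omega,\qquad\frac{\mathrm{Reg}_2}{\theta K}\ge\tfrac12\big|[P]_\omega\big|+[PQ]_\omega .
$$
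Taking the maximum and the mean of these two bounds, we get
$$
\mathrm{Gap}\ge\frac\theta4\max\big\{|[P]_\omega|,\ |[Q]_\omega|,\ |[PQ]_\omega|\big\}. \tag{11}
$$

### D.2 The Long-Run Orbit

The function $H$ is strictly convex and coercive, with $\min H<H(0)=0$. So $\Gamma=\{H=0\}$ is a periodic orbit of $X$, traversed clockwise. Let $\langle f\rangle$ denote the time average of $f$ over $\Gamma$, and note that $\langle Xf\rangle=0$. Also let $[f]=\frac1K\sum_kf(q^{k,0})$.

**Lemma D.1.** *For small $\varepsilon$ and $K\le\varepsilon^{-5}$, all iterates are within $O(\varepsilon)$ of $\Gamma$. For every fixed smooth $f$,*
$$
[f]=\langle f\rangle+O\big(\varepsilon+(\varepsilon K)^{-1}\big).
$$

*Proof.* We use a standard consequence of the Baker–Campbell–Hausdorff formula [11, Chapters III and IX]. Consider a composition of flows of two smooth Hamiltonians with sum $H$. Suppose that the flow times are fixed multiples of $\varepsilon$, adding up to $\varepsilon$ for each Hamiltonian. Then there are smooth functions $H_1,\dots,H_4$ such that the composition differs from the time-$\varepsilon$ flow of
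$$
\tilde H=H+\varepsilon H_1+\dots+\varepsilon^4H_4
$$
by $O(\varepsilon^6)$, uniformly on compact sets.

An epoch is such a composition. Hence $\tilde H$ changes by $O(\varepsilon^6)$ per epoch as long as $H\le1$. By induction, $H=O(\varepsilon)$ during the first $\varepsilon^{-5}$ epochs. Since $\nabla H\ne0$ on $\Gamma$, the first claim follows.

Let $T_\Gamma$ be the period of $\Gamma$, and split the epochs into blocks of length $\lfloor T_\Gamma/\varepsilon\rfloor$. An epoch agrees with the time-$\varepsilon$ flow of $X$ up to $O(\varepsilon^2)$. By Grönwall's inequality, each complete block follows one revolution of $\Gamma$ within $O(\varepsilon)$. Its average is therefore $\langle f\rangle+O(\varepsilon)$. The incomplete block contributes $O((\varepsilon K)^{-1})$. ∎

**Lemma D.2.** *The three averages*
$$
C_1=\langle Q^2h'''(q_1)\rangle,\qquad C_2=\langle P^2h'''(q_2)\rangle,\qquad C_3=\langle Q^3h'''(q_1)\rangle
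$$
*are nonzero.*

*Proof.* Put $\sigma_i=\tanh q_i$. Then $d\sigma_i=h''(q_i)\,dq_i$ and $h'''(q_i)=-2\sigma_ih''(q_i)$. Let $\Omega$ be the region enclosed by $\Gamma$, in the coordinates $\sigma$. Along $\Gamma$ we have $dq_1=Q\,dt$ and $dq_2=-P\,dt$. Green's theorem gives
$$
T_\Gamma C_j=-2\iint_\Omega\sigma_j\,d\sigma\quad(j=1,2),\qquad T_\Gamma C_3=-4\iint_\Omega\sigma_1\big(\sigma_2-\tfrac12\big)\,d\sigma .
$$

Let $g(\sigma)=h(\operatorname{artanh}\sigma)-\min h$ and $E=2g(0)>0$. Then $\Omega=\{g(\sigma_1)+g(\sigma_2)\le E\}$, and $g'(\sigma)=(\sigma-\frac12)/(1-\sigma^2)$. For $e>0$, write $\{g\le e\}=[\sigma_-,\sigma_+]$, where $\sigma_-<\frac12<\sigma_+$. Since $g(-\sigma)>g(\sigma)$ for $\sigma>0$, we have $-\sigma_+<\sigma_-$. Thus $Z(e)=\sigma_+^2-\sigma_-^2$ is positive. Moreover,
$$
\int_{\sigma_-}^{\sigma_+}\sigma\,d\sigma=\frac{Z(e)}2,\qquad\frac d{de}\int_{\sigma_-}^{\sigma_+}\big(\sigma-\tfrac12\big)\,d\sigma=(1-\sigma_+^2)-(1-\sigma_-^2)=-Z(e).
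$$
The first identity shows that $\iint_\Omega\sigma_j\,d\sigma>0$. Using both identities and Fubini's theorem,
$$
\iint_\Omega\sigma_1\big(\sigma_2-\tfrac12\big)\,d\sigma=-\frac12\int_0^EZ(e)\,Z(E-e)\,de<0 .\qquad∎
$$

### D.3 The First Unmatched Term

**Proposition D.3.** *There are $c,C,\varepsilon_0>0$ such that the game (10) has $\mathrm{Gap}\ge c\,\theta\varepsilon^r$ whenever $\varepsilon\le\varepsilon_0$ and $C\varepsilon^{-(r+1)}\le K\le\varepsilon^{-5}$.*

*Proof.* Interpolate each turn by its flow. During an epoch, the clocks $(\tau_1,\tau_2)$ then trace a staircase from $(0,0)$ to $(1,1)$. Along it, put
$$
z=\tau_1-\tau_2,\qquad\tau=\tau_2,\qquad I=\int z\,d\tau ,
$$
where the integral runs up to the current point. Let $\bar I$ be the final value of $I$, and put $G=I-\bar I\tau$. Both $z$ and $G$ vanish at the two ends of the staircase.

**Step 1: expansion of an epoch.** Along the staircase, $df=\varepsilon(X_1f\,dz+Xf\,d\tau)$. Integrating twice gives
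$$
f(q)=f+\varepsilon(zX_1+\tau X)f+\varepsilon^2\Big(\frac{z^2}2X_1^2+I\,X_1X+(z\tau-I)\,XX_1+\frac{\tau^2}2X^2\Big)f+O(\varepsilon^3), \tag{12}
$$
where the right side is evaluated at the start of the epoch.

Evaluate (12) at the end of the staircase and average over the epochs. The increments of $f$ telescope to $O(1/K)$. Therefore $\varepsilon[Xf]=O(\varepsilon^2+1/K)$ for every smooth $f$. Applying this to $X_1f$ and $Xf$ shows that $\varepsilon^2[XX_1f]$ and $\varepsilon^2[X^2f]$ are $O(\varepsilon^3+1/K)$. The same telescoping identity now yields
$$
\varepsilon[Xf]=-\varepsilon^2\bar I\,[X_1Xf]+O(\varepsilon^3+1/K).
$$

For a probability measure $\nu$ on the staircase, let $[f]_\nu$ be the average of $f$ over $\nu$ and over the epochs. We have shown that
$$
[f]_\nu=[f]+\varepsilon\,\nu(z)\,[X_1f]+\varepsilon^2\Big(\tfrac12\nu(z^2)\,[X_1^2f]+\nu(G)\,[X_1Xf]\Big)+O(\varepsilon^3+1/K). \tag{13}
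$$

**Step 2: the measures of the two players.** Let $\nu_j=d\tau_j$ for $j=1,2$. Since $dq_1=\varepsilon Q\,d\tau_1$, $dh(q_1)=\varepsilon PQ\,d\tau_1$ and $dq_2=-\varepsilon P\,d\tau_2$, we have
$$
[Q]_{\nu_1},\ [PQ]_{\nu_1},\ [P]_{\nu_2}=O\big((\varepsilon K)^{-1}\big). \tag{14}
$$
As $\nu_1-\nu_2=dz$, the two measures give the same moments to $z$. In particular, both give it the mean $\bar I=p_{12}-\frac12$. They differ on $G$, because integration by parts gives
$$
\nu_2(G)-\nu_1(G)=-\int G\,dz=\int(z-\bar I)^2\,d\tau>0 . \tag{15}
$$
The inequality is strict since $z$ is not constant during a turn of player 2.

Regard $\omega$ as the measure with mass $\omega_t$ at $(\tau_1(t),\tau_2(t))$, and define
$$
\alpha=\omega(z)-\bar I,\qquad\beta=\tfrac12\big(\omega(z^2)-\nu_1(z^2)\big),\qquad\kappa_j=\omega(G)-\nu_j(G).
$$
Then $\alpha=0$ exactly when (5) holds for the pair $\{1,2\}$. By (15), $\kappa_1>\kappa_2$.

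**Step 3: the case $r=1$.** Here $\alpha\ne0$. Subtract (13) for $\nu_1$ from (13) for $\omega$, with $f=PQ$. By (14) and Lemma D.1,
$$
[PQ]_\omega=\varepsilon\alpha\,\langle Q^2h''(q_1)\rangle+O\big(\varepsilon^2+(\varepsilon K)^{-1}\big).
$$
The orbit average on the right is positive.

**Step 4: the case $r=2$.** Here $\alpha=0$. Direct differentiation gives
$$
X_1^2P=X_1XP=Q^2h'''(q_1),
$$
$$
X_1^2Q=0,\qquad X_1XQ=X(X_2Q)-P^2h'''(q_2),
$$
$$
X_1^2(PQ)=Q^3h'''(q_1),\qquad X_1X(PQ)=X\big(Q^2h''(q_1)\big).
$$
In (13), compare $\omega$ with $\nu_2$ for $f=P$, and with $\nu_1$ for $f=Q$ and $f=PQ$. Use (14), Lemma D.1 and $\langle Xf\rangle=0$. Up to errors $O(\varepsilon^3+(\varepsilon K)^{-1})$, we obtain
$$
[P]_\omega=\varepsilon^2(\beta+\kappa_2)\,C_1,\qquad[Q]_\omega=-\varepsilon^2\kappa_1C_2,\qquad[PQ]_\omega=\varepsilon^2\beta\,C_3 .
$$
Since $\kappa_1>\kappa_2$, the numbers $\beta+\kappa_2$, $\kappa_1$ and $\beta$ cannot all vanish. By Lemma D.2, at least one of the three leading coefficients is nonzero.

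In both cases, one of the averages in (11) equals a fixed nonzero multiple of $\varepsilon^r$, up to an error $O(\varepsilon^r(\varepsilon_0+1/C))$. It suffices to take $\varepsilon_0$ small and $C$ large. ∎

### D.4 Proof of Theorems 4.1 and 5.5

Let $K$ be large, and put $\varepsilon_*=(C/K)^{1/(r+1)}$, so that $\varepsilon_*\le K^{-1/5}\le\varepsilon_0$. We distinguish three ranges of the learning rate.

**Case 1: $\frac49\eta<\varepsilon_*$.** Use the game $U_1=a_1=-U_2$, with all other payoffs zero. It satisfies Assumption 3.2. The instantaneous regret of player 1 against the action $+1$ is $1-\tanh q_1>0$, and $q_1\le1$ during the first $\lfloor1/\eta\rfloor$ epochs. Thus
$$
\mathrm{Gap}\ge(1-\tanh1)\min\Big\{1,\frac{\lfloor1/\eta\rfloor}K\Big\}=\Omega\big(K^{-r/(r+1)}\big).
$$

**Case 2: $\varepsilon_*\le\frac49\eta\le K^{-1/5}$.** Use (10) with $\theta=\frac49$. Proposition D.3 gives $\mathrm{Gap}=\Omega(\varepsilon_*^r)=\Omega(K^{-r/(r+1)})$.

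**Case 3: $\frac49\eta>K^{-1/5}$.** Use (10) with $\theta=K^{-1/5}/\eta<\frac49$, so that $\varepsilon=K^{-1/5}$. Since $\eta\le1$, we have $\theta\ge\varepsilon$. Proposition D.3 gives $\mathrm{Gap}=\Omega(K^{-(r+1)/5})$. This suffices, because $(r+1)/5\le r/(r+1)$ for $r\in\{1,2\}$. ∎
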